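\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Attainable Spherical Autocorrelations: A Spectral Characterization for Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sequences are spherical autocorrelation functions of functional time series driven by independent innovations. In an infinite-dimensional Hilbert space, they are exactly the correlation sequences that have a spectral density. The series can be taken to be causal exactly when the logarithm of that density is integrable. Spherical autocorrelations therefore have the same range as the ordinary autocorrelations of linear processes, even though they are computed from vectors of constant length. Infinite dimension is necessary for the first statement: for every finite dimension there is a smooth spectral density that no ergodic series attains. We also settle the question for ergodic series whose spectrum has no singular continuous part, and give a class of singular spectra that are unattainable in every dimension. The main step is the causal construction of a noise whose image under a given square-summable filter has almost constant norm at all times.
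\end{abstract}

\section{Introduction}

Curves recorded one after another, such as daily price or demand profiles, are commonly modelled as a stationary sequence in a Hilbert space; see \cite{Bosq} and \cite{HK}. As with scalar data, the analysis usually starts from a correlogram, whose shape is compared with the shapes that candidate models can produce.

For the ordinary autocorrelation of a scalar series, the possible shapes have long been known. Every even, nonnegative definite sequence with value one at lag zero occurs. Such a sequence belongs to a two-sided moving average exactly when it has a spectral density $f$, and to a one-sided moving average exactly when $\log f$ is also integrable; see Chapters X and XII of \cite{Doob}.

\cite{YRD} introduced a robust correlogram for a stationary series $\{X_i\}_{i\in\ZZ}$ of curves in $L^2[0,1]$. Their \emph{functional spherical autocorrelation function} (fSACF) is
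\[
\rho_h=\E\inp{S(X_0-\mu)}{S(X_h-\mu)},\qquad S(x)=x/\|x\|,
\]
where $\mu$ is the spatial median. They observe that it is even, bounded by one, and equal to one at lag zero, like a classical autocorrelation function, and they prove that it can be estimated consistently for ergodic series. We ask how far this analogy extends: \emph{which sequences are fSACFs?}

The question is not a formality, because $S(X_i-\mu)$ has norm exactly one at every time. For scalar data this forces inequalities such as $\rho_2\ge 2\rho_1-1$, which ordinary autocorrelations need not obey. In the plane, every correlation sequence is the fSACF of
\begin{equation}\label{eq-rot}
X_i=\bigl(\cos(\Phi+i\Theta),\,\sin(\Phi+i\Theta)\bigr),
\end{equation}
where $\Phi$ is a uniform phase and $\Theta$ is an independent frequency drawn from the spectral measure. This series is in general not ergodic, however. A realization displays the correlogram $\cos(h\Theta)$ rather than $\rho_h$. The question has statistical content only for ergodic series, and above all for functions of independent innovations, which are the usual models for functional time series.

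We show that for such series the classical answer holds without change. A sequence is the fSACF of a function of independent innovations if and only if it is the autocorrelation function of a scalar two-sided moving average. It is the fSACF of a causal such function if and only if it is the autocorrelation function of a one-sided moving average. No smoothness, boundedness or summability is assumed. The first statement is special to functional data, in that it fails in every finite dimension.

The main difficulty is to impose an exact constraint in the time domain and an exact constraint in the frequency domain together. Normalizing a series changes its spectrum, and filtering it changes its norm. Alternating between the two is delicate because the filters required are in general only square summable, so that a small bounded error can be filtered into an unbounded one. We overcome this by selecting the input noise with a Metropolis rule that keeps the tail of the filter under control at all times. The rule uses only the past, which gives the causal result.

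The closest earlier work concerns dimensions one and two. \cite{McMillan} and \cite{Shepp} described the covariances of $\pm1$-valued series. \cite{BSW} record example \eqref{eq-rot}. Using a theorem of \cite{EO}, they prove that an ergodic series on the unit circle with spectrum in an arc of length less than $\pi$ has a single frequency, and they ask for further restrictions. Our results give restrictions in every finite dimension, and show that for absolutely continuous spectra none survives in infinite dimension. \cite{BV} characterize the spectral measures of functions of independent variables on transitive graphs, with no constraint on the values. That singular spectra can be incompatible with boundedness is known from \cite{FS}, who proved that an ergodic series with continuous spectrum on a symmetrized Kronecker set is Gaussian, and from the extension to independent sets by \cite{Parreau}. Our result on singular spectra is of this kind. It uses constancy of the norm, and in return needs only that sums of two frequencies are distinct.

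Our method borrows from discrepancy theory. \cite{LSS} control online sums through a walk that preserves a fixed distribution. The Metropolis walk with a compactly supported density, and the bound on its rejection rate through Fisher information, are taken from \cite{SV}; see also \cite{AT}. Repeating a step that meets a fixed fraction of the outstanding demand is the partial colouring scheme of \cite{Beck} and \cite{Spencer}. What we add is to exchange whole vectors with a hidden independent sample, to confine the \emph{norms} of the filtered sums rather than their coordinates, and then to average the hidden sample out. This gives bounds that do not depend on the dimension.

Section \ref{sec-main} states the results. Section \ref{sec-ex} outlines the construction and gives examples, and Section \ref{sec-conc} lists what remains open. All proofs are in the Appendix.

\section{Problem statement and main results}\label{sec-main}

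Let $\HH$ be a separable real Hilbert space. Let $\TT=\RR/2\pi\ZZ$, and let $m$ be Lebesgue measure on $\TT$, normalized to have mass one. Densities on $\TT$ are taken with respect to $m$. Stationary always means strictly stationary. If $V$ is a stationary series in $\HH$ with $\E\|V_0\|^2<\infty$, then by Herglotz's theorem there is a unique finite symmetric measure $\sigma_V$ on $\TT$ such that
\[
\E\inp{V_h}{V_0}=\int e^{\ii h\theta}\,\sigma_V(d\theta),\qquad h\in\ZZ.
\]

\subsection{Definition of the spherical spectral measure}

As in \cite{YRD}, we consider stationary series $X$ that have a spatial median $\mu$ with $P(X_0=\mu)=0$, so that $\E S(X_0-\mu)=0$. If there are several such medians, they give the same signs almost surely. To see this for two of them, $\mu$ and $\mu'$, put $a=X_0-\mu$ and $b=X_0-\mu'$ and take expectations in the identity
\[
\inp{S(a)-S(b)}{a-b}=\tfrac12(\|a\|+\|b\|)\,\|S(a)-S(b)\|^2 .
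\]

\begin{definition}
The \emph{spherical spectral measure} of $X$ is the measure $\sigma=\sigma_V$ of the series $V_i=S(X_i-\mu)$. It is a symmetric probability measure, and $\rho_h=\int\cos(h\theta)\,\sigma(d\theta)$.
\end{definition}

\begin{definition}
A series $X$ is a \emph{Bernoulli shift} if $X_i=G\bigl((\varepsilon_{i+j})_{j\in\ZZ}\bigr)$ for a measurable map $G$ and an independent and identically distributed (iid) sequence $\{\varepsilon_j\}$. It is a \emph{causal} Bernoulli shift if $X_i=G(\varepsilon_i,\varepsilon_{i-1},\dots)$.
\end{definition}

Bernoulli shifts are mixing in the sense of ergodic theory, and hence ergodic. Causal Bernoulli shifts are the framework of \cite{HK}.

\subsection{Attainable autocorrelations when $\HH$ is infinite-dimensional}

The following is our main result.

\begin{theorem}\label{thm-main}
Suppose that $\dim\HH=\infty$, and let $\sigma$ be a symmetric probability measure on $\TT$.
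\begin{enumerate}[(a)]
\item $\sigma$ is the spherical spectral measure of a Bernoulli shift in $\HH$ if and only if it has a density $f$.
\item $\sigma$ is the spherical spectral measure of a causal Bernoulli shift in $\HH$ if and only if it has a density $f$ with $\int\log f\,dm>-\infty$.
\end{enumerate}
In both cases the series may be chosen with $\E X_0=0$ and $\|X_0\|=1$ almost surely.
\end{theorem}

Equivalently, the fSACFs of Bernoulli shifts in $L^2[0,1]$ are exactly the sequences
\[
\rho_h=\sum_{j\in\ZZ}\psi_j\psi_{j+h},\qquad \psi_j\in\RR,\qquad \sum_{j\in\ZZ}\psi_j^2=1,
\]
and those of causal Bernoulli shifts are obtained by requiring $\psi_j=0$ for $j<0$. The necessity of these conditions follows from classical theory. The content of the theorem is their sufficiency.

Ergodic series may also have periodic components, and these can be prescribed as well.

\begin{theorem}\label{thm-atoms}
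Suppose that $\dim\HH=\infty$, and let $\sigma$ be a symmetric probability measure on $\TT$ with no singular continuous part. Then $\sigma$ is the spherical spectral measure of an ergodic series in $\HH$ if and only if $\sigma(\{0\})=0$.
\end{theorem}

The assumption on the singular continuous part cannot be dropped. Say that a set $K\subset\RR$ has \emph{unique sums} if $a+b=c+d$ with $a,b,c,d\in K$ implies $\{a,b\}=\{c,d\}$. The interval $[1,5/4]$ below serves to keep sums and differences of frequencies apart.

\begin{theorem}\label{thm-sing}
Suppose that $\dim\HH=\infty$. Let $K\subset[1,5/4]$ be a compact set with unique sums, and let $\sigma$ be a symmetric probability measure carried by $K\cup(-K)$. Then $\sigma$ is the spherical spectral measure of an ergodic series in $\HH$ if and only if it is purely atomic.
\end{theorem}

\cite{Rudin} constructed a compact subset of $\RR$ that is linearly independent over the rationals and carries a probability measure whose Fourier transform tends to zero. This measure has no atoms, and an affine image of the set lies in $[1,5/4]$ and has unique sums. Symmetrizing gives a correlation sequence with $\rho_h\to0$. It is the autocorrelation function of a mixing Gaussian series, but it is not the fSACF of an ergodic series in any dimension.

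\subsection{Attainable autocorrelations when $\HH$ is finite-dimensional}

In finite dimension even smooth densities can be unattainable, because each suitably separated frequency band uses up two dimensions.

\begin{theorem}\label{thm-dim}
Let $K_1,\dots,K_n\subset[1,5/4]$ be closed intervals of positive length such that the sets $K_r+K_s$, $1\le r\le s\le n$, are pairwise disjoint. Suppose that the spherical spectral measure of an ergodic series in $\HH$ is carried by $\bigcup_r\bigl(K_r\cup(-K_r)\bigr)$ and gives positive mass to each $K_r$. Then $\dim\HH\ge 2n$.
\end{theorem}

Sufficiently short intervals around the points $1+2^{-r-2}$ satisfy the hypothesis, and they carry infinitely differentiable densities. Together with Theorem \ref{thm-main}, this gives a dichotomy: \emph{every even probability density on $\TT$ is the spherical spectral density of an ergodic series in $\HH$ if and only if $\dim\HH=\infty$.} The bound $2n$ is attained by measures with one atom in each band, as the proof of Theorem \ref{thm-atoms} shows.

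By contrast, a single plane suffices for the most regular correlograms, including those of invertible ARMA models.

\begin{proposition}\label{prop-plane}
If a correlation sequence decays geometrically and its continuous spectral density is strictly positive, then it is the fSACF of a causal Bernoulli shift in $\RR^2$.
\end{proposition}

The proposition applies to $s^{|h|}\rho_h$ for every correlation sequence $\rho$ and every $s\in(0,1)$. Approximate attainability is therefore easy, and it does not distinguish dimension two from infinite dimension.

\section{Construction and examples}\label{sec-ex}

\subsection{Outline of the construction}

Consider first a finite moving average with coefficients $\psi_0,\dots,\psi_q$ whose squares sum to one. Let $W_j$ be unit vectors with independent random signs, any $q+1$ consecutive ones being orthogonal. Then $\sum_j\psi_jW_{i-j}$ has norm one and the desired autocorrelations. For an infinite filter all the $W_j$ would have to be orthogonal. This is impossible for a stationary sequence in a separable space, which must return arbitrarily close to its earlier values.

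We therefore use orthogonality only for a long central block of the filter, and choose the noise so that the remaining tail is uniformly small (Lemma \ref{lem-partial}). Repeating this in new coordinates gives a filtered noise whose squared norm follows a prescribed random profile, up to an arbitrarily small uniform error (Lemma \ref{lem-approx}). That error is then built into the profile of a further layer, and so on. The errors telescope and the norm becomes exactly constant (Lemma \ref{lem-const}). After rescaling, the resulting series accounts for a fixed fraction of the target spectrum, and we repeat the procedure on the remainder. The argument involves a weak limit, so it proves existence and is not a simulation algorithm.

\subsection{Examples}

\begin{enumerate}
\item \emph{Long memory and seasonal zeros.} Densities proportional to $|1-e^{\ii k\theta}|^{-2d}$, with $k\ge1$ an integer and $d<1/2$, have integrable logarithm. Fractional, seasonal fractional and overdifferenced autocorrelations are thus exactly the fSACFs of certain causal series.

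\item \emph{Band-limited series.} Let $\rho_h=\sin(ah)/(ah)$ with $0<a<\pi/2$. By \cite{BSW}, this is not the fSACF of an ergodic series in dimension one or two. By Theorem \ref{thm-main}, it is the fSACF of a Bernoulli shift in $L^2[0,1]$, though not of a causal one.

\item \emph{Nowhere dense spectra.} The uniform distribution on a symmetric Cantor set of positive measure is attained by a Bernoulli shift. Here no nonzero summable filter has its transfer function supported in the spectrum.
\end{enumerate}

In each case the series from Theorem \ref{thm-main} may be multiplied by positive iid radii, independent of the series, without changing its fSACF. The norms of the curves can therefore have arbitrarily heavy tails.

\section{Conclusion}\label{sec-conc}

For functional time series driven by independent innovations, projection onto the sphere places no restriction on the shape of the correlogram. The only conditions are the classical ones for linear processes. In finite dimension, and for some singular spectra in every dimension, there are further restrictions.

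Two questions remain open. We have not characterized the attainable singular continuous measures, beyond Theorem \ref{thm-sing}. Also, the densities in Theorem \ref{thm-dim} vanish on intervals, so we do not know whether some finite dimension suffices for part (b) of Theorem \ref{thm-main}.

\begin{appendices}
\section{Technical details and proofs}

For a sequence $b=(b_j)_{j\in\ZZ}$ we write
\[
\hat b(\theta)=\sum_jb_je^{-\ii j\theta},\qquad (b*V)_i=\sum_jb_jV_{i-j},\qquad b^{\circ2}=(b_j^2)_{j\in\ZZ}.
\]
We call $b$ \emph{one-sided} if $b_j=0$ for $j<0$, and we denote by $\iota$ the unit for convolution. Relations between random variables hold almost surely. We use three standard facts about square integrable stationary series.

\begin{enumerate}[(F1)]
\item We have $\sigma_V\le Cm$ if and only if $\E\|(b*V)_0\|^2\le C\|b\|_2^2$ for all finitely supported real $b$. In that case $p*V$ is defined as an $L^2$ limit for every real $p\in\ell^2(\ZZ)$, and $\sigma_{p*V}=|\hat p|^2\sigma_V$.
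\item If $V^{(1)},V^{(2)},\dots$ are jointly stationary and $\sum_k\E\|V^{(k)}_0\|^2<\infty$, then their orthogonal direct sum has spectral measure $\sum_k\sigma_{V^{(k)}}$. No independence is needed.
\item We have $\sigma_V(\{0\})=\lim_n\E\|n^{-1}\sum_{i=1}^nV_i\|^2\ge\|\E V_0\|^2$, with equality if $V$ is ergodic.
\end{enumerate}

If $\|V_0\|=1$ and $\sigma_V(\{0\})=0$, then $\E V_0=0$ by (F3). Hence $\E\|V_0-y\|\ge\E\inp{V_0-y}{V_0}=1$ for every $y$, so zero is a spatial median and $\sigma_V$ is the spherical spectral measure of $V$. For the existence statements it is therefore enough to construct a series of norm one in $\ell^2$ with $\sigma_V=\sigma$.

After complexifying $\HH$, with the inner product linear in its first argument, we have the spectral representation $V_l=\int e^{\ii l\theta}\xi(d\theta)$, where $\E\|\xi(F)\|^2=\sigma_V(F)$. For a Borel set $F$, put $V^F_l=\int_Fe^{\ii l\theta}\xi(d\theta)$. The series $V^F$ is a function of $V$ that commutes with the shift, so it is ergodic if $V$ is. For real $V$ we have $V^{-F}=\overline{V^F}$.

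\begin{lemma}\label{lem-prod}
Let $Y$ and $Y'$ be jointly stationary, square integrable series in the complexification of $\HH$, with spectral measures carried by compact sets $F$ and $F'$. If $b\in\ell^1(\ZZ)$ and $\hat b=0$ on $F-F'$, then $b*\inp{Y}{Y'}=0$.
\end{lemma}

\begin{proof}
Partition $F$ into finitely many Borel sets $F_r$, choose $\theta_r\in F_r$, and put $\tilde Y_l=\sum_re^{\ii l\theta_r}Y_0^{F_r}$. Then $\E\|\tilde Y_l\|^2=\E\|Y_0\|^2$, and for each $l$ we have $\tilde Y_l\to Y_l$ in $L^2$ as the mesh tends to zero. Define $\tilde Y'$ in the same way. Then
\[
\sum_lb_l\inp{\tilde Y_{-l}}{\tilde Y'_{-l}}=\sum_{r,s}\hat b(\theta_r-\theta'_s)\inp{Y_0^{F_r}}{(Y')_0^{F'_s}}=0 .
\]
Each inner product on the left converges in $L^1$ and is bounded in $L^1$ uniformly in $l$. Since $b$ is summable, the identity passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

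The construction calls countably many times for a \emph{fresh} iid sequence, meaning one that is independent of everything used before. Together these sequences form a single iid sequence with values in a countable product, which serves as $\{\varepsilon_j\}$. We say that a series is a \emph{causal function} of others if its value at time $j$ is a fixed measurable function of their values at times $j,j-1,\dots$.

\begin{lemma}\label{lem-partial}
Let $\lambda$ be a stationary series with values in $[0,1]$. Let $\delta,\eta>0$, let $R\ge1$ be an integer, and let $q\in\ell^2(\ZZ)$ be real with $\|q\|_2\le\delta$. Fix an integer $N\ge\max(\eta^{-2},16R)$, and let $g$ be a fresh iid sequence, uniform on the set $\mathcal E=\{\pm e_1,\dots,\pm e_N\}$ of signed basis vectors of $\RR^N$. Then there are a real series $a$ and an $\RR^N$-valued series $w$, both causal functions of $(\lambda,g)$, such that
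\begin{enumerate}[(i)]
\item $0\le a_j\le\sqrt{\lambda_j}$ and $\|w_j-a_jg_j\|\le\eta$;
\item $a_j=0$ unless $g_j$ is orthogonal to each of $g_{j-1},\dots,g_{j-R}$;
\item $\E[\sqrt{\lambda_0}\,a_0]\ge\frac14\E\lambda_0$;
\item $\sigma_w\le\frac12(\E\lambda_0)^{1/2}m$;
\item $\|(q*w)_i\|\le14\delta$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Steps 1--4 we assume that $q$ is supported in $[-L,L]$.

\emph{Step 1: a density that tolerates small shifts.} This estimate follows \cite{SV}. Let $t=4\pi\delta$ and
\[
\varphi(z)=t^{-1}\cos^2\bigl(\pi z/(2t)\bigr)\one\{|z|<t\}.
\]
The function $\psi=\sqrt\varphi$ is Lipschitz, with $\int(\psi')^2=\pi^2/(4t^2)$ and $\int\psi\psi'=0$. Let $\varphi_k$ be the product of $k$ copies of $\varphi$. The derivative of $\sqrt{\varphi_k}$ along $v\in\RR^k$ then has $L^2$ norm $\pi\|v\|/(2t)$, which also bounds $\|\sqrt{\varphi_k(\cdot+v)}-\sqrt{\varphi_k}\|_2$. By the Cauchy--Schwarz inequality,
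\begin{equation}\label{eq-overlap}
\int\min\{\varphi_k(z),\varphi_k(z+v)\}\,dz=1-\frac12\int|\varphi_k(z+v)-\varphi_k(z)|\,dz\ge1-\frac{\pi\|v\|}{2t}.
\end{equation}
The right side is at least $3/4$ when $\|v\|\le2\delta$.

\emph{Step 2: one update.} Consider configurations $\omega=(x,y,z)\in(\mathcal E\times\mathcal E\times\RR)^{\ZZ}$. Let $\Pi$ be the law under which all entries are independent, the $x_j$ and $y_j$ are uniform, and the $z_j$ have density $\varphi$. Define $T_j\omega=(x',y',z')$ by exchanging $x_j$ with $y_j$ and setting
\begin{equation}\label{eq-move}
z'_i=z_i+\|(q*x')_i\|-\|(q*x)_i\|,\qquad i\in\ZZ .
\end{equation}
The vector $z'-z$ depends only on $(x,y)$. Since $|z'_i-z_i|\le2|q_{i-j}|$, it is supported in $[j-L,j+L]$ and has Euclidean norm at most $2\delta$.

Call $j$ \emph{admissible} if both $x_j$ and $y_j$ are orthogonal to all $x_l$ and $y_l$ with $j-R\le l<j$. The \emph{update at $j$} uses an independent variable $u_j$, uniform on $[0,1]$. It replaces $\omega$ by $T_j\omega$ if
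\[
j\text{ is admissible}\qquad\text{and}\qquad u_j<\prod_{|i-j|\le L}\frac{\varphi(z'_i)}{\varphi(z_i)},
\]
in which case we say that it is accepted. Otherwise it leaves $\omega$ unchanged. In particular, all $z_i$ remain in $(-t,t)$.

The update reads and changes only sites within distance $D=\max(2L,R)$ of $j$. On those sites $T_j$ is an involution. It preserves admissibility of $j$, and it preserves the product of counting and Lebesgue measures, because for fixed $(x,y)$ it translates $z$. The update is therefore a Metropolis step in detailed balance with $\Pi$, and so it preserves $\Pi$.

Under $\Pi$, the site $j$ is admissible with probability at least $1-4R/N\ge3/4$. Conditioning on $(x,y)$ and applying \eqref{eq-overlap}, we see that the update is accepted with probability at least $9/16>1/2$.

\emph{Step 3: a sweep from left to right.} Take mutually independent iid sequences $x,z,u,u'$, independent of $\mathcal G=\sigma(\lambda,g)$. Here $x$ and $z$ are distributed as under $\Pi$, and $u_j,u'_j$ are uniform on $[0,1]$. We call these the hidden variables. Let
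\[
B=\{j:u'_j<\sqrt{\lambda_j}/2\}.
\]
Starting from $(x,g,z)$, perform the updates at the sites of $B$ in increasing order.

This is well defined. Given $\lambda$, the sites belong to $B$ independently, each with probability at most $1/2$. By the Borel--Cantelli lemma, $B$ splits into finite clusters at mutual distances greater than $2D$, and updates in different clusters involve disjoint sets of sites. The whole procedure commutes with the shift.

Given $(\lambda,B)$, the initial configuration has law $\Pi$ and is independent of $u$. By Step 2, applied within each cluster, the final configuration $(x^*,y^*,z^*)$ has conditional law $\Pi$. The same holds for the configuration just before the update at $j$, which is moreover conditionally independent of $u_j$.

Let $A_j$ be the indicator that $j\in B$ and that its update is accepted. The entries $x_j$ and $y_j$ can be changed only by that update, so
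\[
x^*_j=x_j+A_j(g_j-x_j).
\]
Define
\[
a_j=\E[A_j\mid\mathcal G],\qquad w_j=\E[x^*_j\mid\mathcal G]=a_jg_j-\E[A_jx_j\mid\mathcal G].
\]
An update at $l$ reads the $y$-entries only at sites up to $l$, and the $x$-entries to the right of $l$ still have their initial hidden values. Thus $A_j$ is a function of the hidden variables and of $(\lambda_l,g_l)_{l\le j}$. Integrating out the hidden variables shows that $a$ and $w$ are causal functions of $(\lambda,g)$.

\emph{Step 4: verification.} We have $0\le a_j\le P(j\in B\mid\mathcal G)=\sqrt{\lambda_j}/2$. For every unit vector $v\in\RR^N$,
\[
|\inp{v}{\E[A_jx_j\mid\mathcal G]}|\le\bigl(\E\inp{v}{x_j}^2\bigr)^{1/2}=N^{-1/2}\le\eta .
\]
This proves (i). The unordered pair $\{x_l,y_l\}$ never changes and contains $g_l$, so admissibility gives (ii). By Steps 2 and 3, $\E[A_0\mid\lambda]\ge\sqrt{\lambda_0}/4$, which gives (iii).

For $j\notin B$ we have $x_j^*=x_j$, and $x_j$ is centred and independent of $(\lambda,g,B)$. Hence $w_j=\E[\one_B(j)x_j^*\mid\mathcal G]$. Given $B$, the $x^*_j$ are independent centred unit vectors. For finitely supported real $b$, Jensen's inequality therefore gives
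\[
\E\Bigl\|\sum_jb_jw_j\Bigr\|^2\le\E\Bigl\|\sum_{j\in B}b_jx^*_j\Bigr\|^2=P(0\in B)\|b\|_2^2\le\tfrac12(\E\lambda_0)^{1/2}\|b\|_2^2 .
\]
By (F1), this is (iv).

Finally, \eqref{eq-move} shows that no update changes $z_i-\|(q*x)_i\|$. Since $z_i^*<t$,
\[
\|(q*x^*)_i\|\le\|(q*x)_i\|-z_i+t .
\]
The right side involves only initial hidden variables. Conditioning on $\mathcal G$ and using $\E z_i=0$, we get
\[
\|(q*w)_i\|\le\E\|(q*x)_i\|+t\le\delta+4\pi\delta\le14\delta .
\]
This is (v).

\emph{Step 5: general $q$.} Apply the above to $q^L=q\one_{[-L,L]}$, with the same $\delta$, $N$ and $g$, and call the result $(a^L,w^L)$. The variables $(a_0^L,w_0^L)$ are bounded and measurable with respect to $(\lambda_l,g_l)_{l\le0}$. Along a subsequence they converge weakly in $L^2$ to a pair $(a_0,w_0)$ with the same measurability. Define $(a_j,w_j)$ by shifting.

Each of (i)--(iv), with (iv) written as in (F1), defines a closed convex set of pairs $(a_0,w_0)$, so each holds in the limit. By (iv) and (F1), the $L^2$ norms of $((q-q^M)*w)_i$ and of $((q^L-q^M)*w^L)_i$, $L\ge M$, are at most $\|q-q^M\|_2$. It follows that $(q^L*w^L)_i\to(q*w)_i$ weakly along the subsequence. The random vectors of norm at most $14\delta$ form a closed convex subset of $L^2$, so (v) also holds in the limit.
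\end{proof}

\begin{lemma}\label{lem-approx}
Let $\lambda$ be a stationary series with values in $[0,\Lambda]$, where $\Lambda>0$. Let $p\in\ell^2(\ZZ)$ be real and nonzero, and let $\epsilon>0$. There is an $\ell^2$-valued series $W$, which is a causal function of $\lambda$ and of fresh iid sequences, such that $\sigma_W\le16\Lambda m$ and
\[
\bigl|\,\|(p*W)_i\|^2-(p^{\circ2}*\lambda)_i\bigr|\le\epsilon\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
By scaling we may assume that $\Lambda=1$ and $\|p\|_2=1$. Fix $\delta>0$ and let $\delta_k=2^{-k}\delta$. Choose integers $1\le R_1\le R_2\le\cdots$ so that $q^{(k)}=p\one\{|\cdot|>R_k\}$ satisfies $\|q^{(k)}\|_2\le\delta_k$. Choose $\eta_k>0$ so that $\eta_k\|p-q^{(k)}\|_1\le\delta_k$.

Put $\lambda^{(1)}=\lambda$. Given $\lambda^{(k)}$, apply Lemma \ref{lem-partial} to it with parameters $\delta_k$, $\eta_k$, $2R_k$ and $q^{(k)}$. This yields $g^{(k)}$, $a^{(k)}$ and $w^{(k)}$. Set
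\[
\lambda_j^{(k+1)}=\lambda_j^{(k)}-(a_j^{(k)})^2\in[0,1].
\]
By (iii) and the Cauchy--Schwarz inequality, $\E(a_0^{(k)})^2\ge\E\lambda_0^{(k)}/16$. Thus $\E\lambda_0^{(k)}\le(15/16)^{k-1}$, and hence
\begin{equation}\label{eq-demand}
\sum_{k\ge1}(a_j^{(k)})^2=\lambda_j .
\end{equation}
Let $W=\bigoplus_kw^{(k)}$. By (iv) and (F2),
\[
\sigma_W\le\frac12\sum_{k\ge1}(15/16)^{(k-1)/2}m\le16m .
\]

Fix $i$. By (ii), the vectors $a_j^{(k)}g_j^{(k)}$ with $|j-i|\le R_k$ are pairwise orthogonal. Therefore
\[
\beta_k^2:=\Bigl\|\sum_{|l|\le R_k}p_l\,a^{(k)}_{i-l}g^{(k)}_{i-l}\Bigr\|^2=\sum_{|l|\le R_k}p_l^2(a^{(k)}_{i-l})^2 .
\]
By (i) and (v), $\bigl|\|(p*w^{(k)})_i\|-\beta_k\bigr|\le15\delta_k$. With $\beta^2=\sum_k\beta_k^2$, the triangle inequality in $\ell^2$ gives $\bigl|\|(p*W)_i\|-\beta\bigr|\le15\delta$. By \eqref{eq-demand} and $R_k\ge R_1$,
\[
(p^{\circ2}*\lambda)_i-\delta^2\le\beta^2\le(p^{\circ2}*\lambda)_i\le1 .
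\]
The error in the statement is thus at most $15\delta(2+15\delta)+\delta^2$, which is less than $\epsilon$ for small $\delta$.
\end{proof}

In the next lemma we use two classical results. Wiener's lemma states that the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again absolutely convergent. Szeg\H{o}'s factorization states that an even function $f\ge0$, with $f$ and $\log f$ integrable, equals $|\hat p|^2$ for a real one-sided $p\in\ell^2(\ZZ)$ with $p_0^2=\exp\int\log f\,dm$; see Chapter XII of \cite{Doob}.

\begin{lemma}\label{lem-const}
Let $f\ge0$ be even, with $0<\int f\,dm<\infty$. There is an $\ell^2$-valued Bernoulli shift $Z$ such that $\sigma_Z\le32fm$ and $\|Z_0\|^2$ is almost surely equal to a constant $c\ge\frac14\int f\,dm$. If $\log f$ is integrable, then $Z$ can be chosen causal.
\end{lemma}

\begin{proof}
\emph{Step 1: the filters.} For $k\ge1$ we find real sequences $p^{(k)}\in\ell^2\setminus\{0\}$ and $r^{(k)}\in\ell^1$, and symmetric compact sets $F_k\subset\TT$, with the following properties. Writing $s^{(k)}=(p^{(k)})^{\circ2}$, we require
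\begin{equation}\label{eq-filters}
|\hat p^{(k)}|^2\le f\one_{F_k},\qquad\|p^{(1)}\|_2^2\ge\frac12\int f\,dm,\qquad\hat s^{(k+1)}\hat r^{(k)}=1\ \text{ on }F_k+F_k .
\end{equation}
If $\log f$ is integrable, all the sequences will be one-sided. Note that $s^{(k)}\in\ell^1$, and that $\hat s^{(k)}=\hat p^{(k)}*\hat p^{(k)}$ vanishes outside $F_k+F_k$.

Suppose first that $\log f$ is integrable. Take $F_k=\TT$, and let $p^{(1)}$ be the Szeg\H{o} factor of $f$. For $k\ge2$ let $p^{(k)}=p$, the Szeg\H{o} factor of $\min(f,\tau)$. By dominated convergence,
\[
p_0^2/\tau=\exp\int\log\min(f/\tau,1)\,dm\longrightarrow1\qquad\text{as }\tau\downarrow0 .
\]
Since $\|p\|_2^2\le\tau$, we may fix $\tau>0$ so that $p_0^2>\sum_{j\ge1}p_j^2$. A Neumann series then gives a one-sided convolution inverse of $p^{\circ2}$ in $\ell^1$, which we take as $r^{(k)}$ for every $k$.

For general $f$, let $E$ consist of the points of $\{f>0\}$ that are Lebesgue density points of this set. Then $E$ is symmetric and differs from $\{f>0\}$ by a null set. If $\theta,\theta'\in E$, then $\theta$ is a density point of both $E$ and $\theta+\theta'-E$. The continuous function $\one_E*\one_E$ is therefore positive on $E+E$.

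Choose a symmetric compact $F_1\subset E$ with $\int_{F_1}f\,dm\ge\frac12\int f\,dm$. Given a compact $F_k\subset E$, the function $\one_E*\one_E$ has a positive minimum on $F_k+F_k$. For $F\subset E$ we have $\|\one_E*\one_E-\one_F*\one_F\|_\infty\le2m(E\setminus F)$. We can therefore choose a symmetric compact $F_{k+1}\subset E$ such that $\one_{F_{k+1}}*\one_{F_{k+1}}>0$ on $F_k+F_k$.

Define $p^{(k)}$ by $\hat p^{(k)}=\sqrt f\,\one_{F_k}$. Then $\hat s^{(k+1)}$ is even and nonnegative, and it is positive on $F_k+F_k$. Let $\chi_k\ge0$ be a smooth even function whose zero set is $F_k+F_k$. By Wiener's lemma, $\hat r^{(k)}=1/(\hat s^{(k+1)}+\chi_k)$ defines a real sequence in $\ell^1$. This establishes \eqref{eq-filters} in both cases.

\emph{Step 2: telescoping.} Put $\lambda^{(1)}\equiv1/2$. Suppose that $\lambda^{(k)}$ has been defined and takes values in $[0,2^{1-k}]$. By Lemma \ref{lem-approx} there is a series $W^{(k)}$ such that $Z^{(k)}=p^{(k)}*W^{(k)}$ and
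\[
d^{(k)}=s^{(k)}*\lambda^{(k)}-\|Z^{(k)}\|^2
\]
satisfy
\[
\sigma_{Z^{(k)}}\le2^{5-k}f\one_{F_k}m,\qquad|d_i^{(k)}|\le\frac{2^{-k-1}}{1+\|r^{(k)}\|_1}\quad\text{for all }i.
\]
Define $\lambda^{(k+1)}=2^{-k-1}+r^{(k)}*d^{(k)}$. It takes values in $[0,2^{-k}]$, so the recursion continues.

Let $b=\iota-s^{(k+1)}*r^{(k)}$. By \eqref{eq-filters}, $\hat b$ vanishes on $F_k+F_k=F_k-F_k$. Thus $b*s^{(k)}=0$, and $b*\|Z^{(k)}\|^2=0$ by Lemma \ref{lem-prod}. Hence $b*d^{(k)}=0$, which means that
\[
s^{(k+1)}*\lambda^{(k+1)}=2^{-k-1}\|p^{(k+1)}\|_2^2+d^{(k)} .
\]
With $d^{(0)}=0$, we obtain
\[
\|Z_i^{(k)}\|^2=2^{-k}\|p^{(k)}\|_2^2+d_i^{(k-1)}-d_i^{(k)},\qquad k\ge1 .
\]
Since $d_i^{(k)}\to0$, the series $Z=\bigoplus_kZ^{(k)}$ satisfies
\[
\|Z_i\|^2=\sum_{k\ge1}2^{-k}\|p^{(k)}\|_2^2\ge\frac14\int f\,dm,\qquad\sigma_Z\le32fm .
\]
By induction, every series in the recursion is a function of the fresh iid sequences that commutes with the shift. If all the filters are one-sided, each is a causal function of them.
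\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
\emph{Sufficiency.} Put $f_1=f$. Given $f_n$, apply Lemma \ref{lem-const} to it and let $V^{(n)}=Z/8$. This series has constant norm, and it has an even spectral density $\tilde f_n$ with
\[
\tilde f_n\le\frac12f_n,\qquad\int\tilde f_n\,dm\ge\frac1{256}\int f_n\,dm .
\]
Set $f_{n+1}=f_n-\tilde f_n$. Then $\int f_n\,dm\to0$, so $\sum_n\tilde f_n=f$. By (F2), the Bernoulli shift $V=\bigoplus_nV^{(n)}$ has spectral density $f$. Its squared norm is constant, and so equals $\int f\,dm=1$. If $\log f$ is integrable, then so is every $\log f_n$, because $f_n/2\le f_{n+1}\le f_n$. In that case all the $V^{(n)}$, and hence $V$, can be chosen causal.

\emph{Necessity.} Let $X$ be a Bernoulli shift. The coordinates of $S(X_i-\mu)$ in an orthonormal basis are bounded, centred, scalar Bernoulli shifts. The shift on an iid sequence has absolutely continuous spectrum on centred functions \citep{CFS}, so these coordinates have spectral densities. Their sum is a density $f$ for $\sigma$.

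If $X$ is causal, Kolmogorov's zero--one law shows that each coordinate is purely nondeterministic. At least one coordinate is nonzero, and the spectral density of a nonzero, purely nondeterministic series has an integrable logarithm \citep[Chapter XII]{Doob}. Since $f$ dominates this density, $\int\log f\,dm>-\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-atoms}}

\begin{proof}
Necessity follows from (F3) and $\E S(X_0-\mu)=0$.

For sufficiency, list the atoms of $\sigma$ in $(0,\pi]$ as $\theta_1,\theta_2,\dots$, and let $c_k=\sigma(\{\theta_k,-\theta_k\})$. Let $(\Phi_k)_k$ have the Haar distribution on the closed subgroup generated by $(\theta_k)_k$ in the product of circles. Translation by this generator is ergodic. Hence
\[
U_i=\bigoplus_k\sqrt{c_k}\,\bigl(\cos(\Phi_k+i\theta_k),\,\sin(\Phi_k+i\theta_k)\bigr)
\]
is an ergodic series of constant norm, and its spectral measure is the atomic part of $\sigma$.

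By Theorem \ref{thm-main} and scaling, there is an independent Bernoulli shift $U'$ of constant norm whose spectral measure is the absolutely continuous part. We take $U'=0$ if that part vanishes. The product of an ergodic system and a mixing system is ergodic, so $U\oplus U'$ is as required.
\end{proof}

\subsection{Proofs of Theorems \ref{thm-sing} and \ref{thm-dim}}

\begin{lemma}\label{lem-orth}
Let $K_1,\dots,K_n\subset[1,5/4]$ be nonempty compact sets such that the sets $K_r+K_s$, $r\le s$, are pairwise disjoint. Let $V$ be a stationary series in $\HH$ with $\|V_0\|=1$, and suppose that $\sigma_V$ is carried by $\bigcup_r\bigl(K_r\cup(-K_r)\bigr)$. Put $Y^r=V^{K_r}$. Then the $2n$ vectors $Y_0^r$, $\overline{Y_0^r}$, $1\le r\le n$, are almost surely pairwise orthogonal.
\end{lemma}

\begin{proof}
The sets $K_r$ are disjoint, so $V=\sum_r(Y^r+\overline{Y^r})$. Expanding $\|V\|^2=1$ gives
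\begin{equation}\label{eq-expand}
\Bigl(2\sum_r\|Y^r\|^2-1\Bigr)+2\sum_{r\ne s}\inp{Y^r}{Y^s}+\sum_{r\le s}c_{rs}\Bigl(\inp{Y^r}{\overline{Y^s}}+\inp{\overline{Y^r}}{Y^s}\Bigr)=0,
\end{equation}
where $c_{rr}=1$ and $c_{rs}=2$ for $r<s$. With the four types of terms we associate, in order, the compact sets
\[
\bigcup_r(K_r-K_r),\qquad K_r-K_s\ \ (r\ne s),\qquad K_r+K_s,\qquad-(K_r+K_s).
\]
By Lemma \ref{lem-prod}, each term is annihilated by every $b\in\ell^1$ whose transform vanishes on the associated set. For the constant in the first term this holds because the first set contains zero.

All these sets are pairwise disjoint in $\TT$. Indeed, the differences lie in $[-1/4,1/4]$ and the sums lie in $[2,5/2]$. Moreover, if $K_r-K_s$ meets $K_{r'}-K_{s'}$, then $K_r+K_{s'}$ meets $K_{r'}+K_s$. This forces either $(r,s)=(r',s')$, or else $r=s$ and $r'=s'$.

Choose a smooth function $\hat b$ that equals one on one of the sets and zero on all the others. Convolution with $b$ fixes the corresponding term of \eqref{eq-expand} and annihilates the rest. Every term therefore vanishes.
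\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sing}]
Purely atomic measures on $K\cup(-K)$ are attained, by Theorem \ref{thm-atoms}. Conversely, let $V$ be ergodic with $\|V_0\|=1$ and $\sigma_V=\sigma$.

A set with unique sums contains no interval. Hence every compact subset of $K$ has finite partitions into compact sets of arbitrarily small diameter. Every finite partition of $K$ into nonempty compact sets satisfies the hypothesis of Lemma \ref{lem-orth}.

Let $A$ and $B$ be distinct members of such a partition. Refining $B$ into compact sets $B_r$, we get $\inp{V_0^A}{V_0^{B_r}}=0$ for each $r$. The vector $V_h^B$ is an $L^2$ limit of sums $\sum_re^{\ii h\theta_r}V_0^{B_r}$ with $\theta_r\in B_r$. It follows that
\begin{equation}\label{eq-alllags}
\inp{V_0^A}{V_h^B}=0\qquad\text{for all }h .
\end{equation}

Define $\Gamma(F)=\E[V_0^F\otimes V_0^F]$, where $(y\otimes y)v=\inp{v}{y}y$. These are positive operators, they are additive in $F$, and $\tr\Gamma(F)=\sigma(F)$. By the ergodic theorem, $n^{-1}\sum_{h=1}^nV_h^B\otimes V_h^B\to\Gamma(B)$ almost surely in Hilbert--Schmidt norm. Thus \eqref{eq-alllags} gives $\Gamma(B)V_0^A=0$, and so $\tr\Gamma(A)\Gamma(B)=0$.

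Let $J$ be the set of atoms of $\sigma$, and put $\Gamma_c(F)=\Gamma(F\setminus J)$ and $\sigma_c(F)=\sigma(F\setminus J)$. Since $0\le\Gamma_c(F)\le\Gamma(F)$, we also have $\tr\Gamma_c(A)\Gamma_c(B)=0$. Summing over the members of the partition gives
\[
\tr\Gamma_c(K)^2=\sum_A\tr\Gamma_c(A)^2\le\sum_A\sigma_c(A)^2\le\max_A\sigma_c(A).
\]
The right side tends to zero with the mesh, because $\sigma_c$ has no atoms. Hence $\Gamma_c(K)=0$, and so $\sigma_c(K)=0$. By symmetry, $\sigma$ is purely atomic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dim}]
Let $V_i=S(X_i-\mu)$ and $Y^r=V^{K_r}$. By Lemma \ref{lem-orth}, it suffices to show that $Y_0^1,\dots,Y_0^n$ are simultaneously nonzero with positive probability. The complexification of $\HH$ then contains $2n$ nonzero orthogonal vectors.

Fix $r$, and let $K_r$ have midpoint $\theta_r$ and length $\ell_r$. Since $\sigma_V(K_r)>0$, there is a unit vector $v$ for which $\inp{Y_0^r}{v}$ is not almost surely zero. Put
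\[
c_k=\Bigl\langle\int_{K_r}(\theta-\theta_r)^k\,\xi(d\theta),\,v\Bigr\rangle,\qquad H(\zeta)=\sum_{k\ge0}c_k\frac{(\ii\zeta)^k}{k!} .
\]
We have $\E|c_k|\le(\ell_r/2)^k$, so $C=\sum_k|c_k|\ell_r^{-k}$ is almost surely finite. Thus $H$ is an entire function with $|H(\zeta)|\le Ce^{\ell_r|\zeta|}$. At the integers, $H(l)=e^{-\ii l\theta_r}\inp{Y_l^r}{v}$. By ergodicity, $H$ is almost surely not identically zero.

Let $\nu(s)$ be the number of zeros of $H$ in $|\zeta|\le s$. Jensen's formula gives
\[
\int_1^T\frac{\nu(s)}s\,ds\le\ell_rT+O(1).
\]
On the other hand, the ergodic theorem gives $\liminf_{s\to\infty}\nu(s)/s\ge2P(Y_0^r=0)$. Hence $P(Y_0^r=0)\le\ell_r/2$. The intervals are disjoint subsets of $[1,5/4]$, so $\sum_rP(Y_0^r=0)\le1/8<1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-plane}}

\begin{proof}
We restart \eqref{eq-rot} at random times. By the geometric decay, the function
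\[
f_s(\theta)=\sum_h\rho_hs^{-|h|}e^{-\ii h\theta}
\]
converges uniformly to the spectral density as $s\uparrow1$. For some $s<1$ it is therefore an even probability density.

Take mutually independent iid sequences $\Theta_j$ with density $f_s$, $\Phi_j$ uniform on $\TT$, and $I_j\in\{0,1\}$ with $P(I_j=0)=s$. Let $\tau(i)=\max\{j\le i:I_j=1\}$, and let $X_i$ be the unit vector in $\RR^2$ with angle $\Phi_{\tau(i)}+(i-\tau(i))\Theta_{\tau(i)}$. This is a centred causal Bernoulli shift of norm one.

For $h\ge1$, the event $\tau(h)=\tau(0)$ has probability $s^h$. Conditionally on its complement, the two angles are independent and uniform. Hence $\E\inp{X_0}{X_h}=s^h\,\E\cos(h\Theta_0)=\rho_h$.
\end{proof}
\end{appendices}

\end{document}
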